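# THE RENEWAL DECISION PROBLEM WITH AN ARBITRARY STOCK OF SPARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system is to be kept running for $t$ units of time from a stock of spares. A spare of category $i$ costs $C_i$ when installed and has an exponential life with rate $\lambda_i$. Derman, Lieberman and Ross found the policy of least expected cost when every supply is unlimited. With limited supply and no rebate, they solved only the case of two categories, one unlimited and one with a single spare. We treat arbitrary stocks.

In Section 1 we assume that longer-lived categories cost no more per unit time. We show that, for every stock, each category is then used on a single interval of remaining times, in order of mean life. In Section 2 we show that the assumption is unnecessary for two categories but is otherwise sharp. Any pair of categories violating it, together with a suitably priced spare that never fails, yields a stock with no optimal interval policy. Without the assumption, $n$ spares can require $2^{n-1}$ intervals. In Section 3 we prove that, even under the assumption, it is #P-hard to compute the least expected cost to a prescribed number of digits. If a spare that never fails is allowed, it is also #P-hard to name an optimal first spare. In Section 4 we extend the interval theorem to discounted costs.

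## 0. Statement of Problem

One component of a system has to be replaced at each failure until $t$ units of time have passed. The spares fall into $n$ categories. Installing one of category $i$ costs $C_i>0$, and its life is exponential with rate $\lambda_i$, independently of the others. We number the categories so that $\lambda_1>\dots>\lambda_n\ge 0$. A spare with rate $0$ is called *permanent*. Its price may be read as a fixed charge for giving up.

A *stock* $S$ lists the number of spares of each category, finite or infinite. If the stock runs out, the process stops. A penalty for this would affect no decision, since it happens exactly when the sum of all the lives is less than $t$. We want to minimize the expected total cost. An *interval policy* is one under which, for each stock, the remaining times at which a given category is chosen form an interval, possibly empty.

Derman, Lieberman and Ross [5] showed that an interval policy is optimal when all supplies are unlimited. They solved the limited problem when the last spare is refunded, and without a refund in the two-category case described above. Smith [11] proved their conjecture that, with unlimited supplies, a category is useless if another has both smaller $C$ and smaller $\lambda C$. Once such categories are removed, the rest satisfy

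$$\lambda_1C_1\ge\lambda_2C_2\ge\dots\ge\lambda_nC_n. \tag{E}$$

We call (E) *economies of scale*. Later work dealt with random horizons [6] and other life distributions [2], [3]. For general discrete lives the problem contains the knapsack problem, and approximation algorithms have been given for unlimited supplies [9] and for single spares [7]. We know of no earlier structure theorem for general stocks of exponential spares, and of no hardness result for exponential lives.

In Section 1 we prove that (E) gives an optimal interval policy for every stock. In Section 2 we prove a converse and show how complicated the policy can be without (E). In Section 3 we show that the simple form guaranteed by (E) does not make the problem easy to solve exactly. Section 4 treats discounting.

## 1. Arbitrary Stocks with Economies of Scale

Write $i\in S$ if a spare of category $i$ is available, and $S-i$ for the stock left after using it. Thus $S-i=S$ when $i$ is unlimited. Let $V(S,t)$ be the least expected cost when a spare must be installed with time $t>0$ remaining, and let $V(\emptyset,t)=0$. Put

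$$L_if(t)=\int_0^t f(t-x)\lambda_ie^{-\lambda_ix}\,dx .$$

The optimality equation is

$$V(S,t)=\min_{i\in S}Q_i(S,t),\qquad Q_i(S,t)=C_i+L_iV(S-i,t), \tag{1}$$

and choosing a minimizer at every failure is optimal [12]. We call the minimizers the *optimal categories*.

The function $V$ is bounded on bounded time intervals. By (1) it is therefore continuous for $t>0$, and $Q_i$ is continuously differentiable with

$$Q_i'(S,t)=\lambda_i\,[\,C_i+V(S-i,t)-Q_i(S,t)\,]. \tag{2}$$

For an optimal category with unlimited supply this slope is $\lambda_iC_i$, which is the basis of the argument in [5]. With limited supply it also contains the value $V(S-i,t)-V(S,t)$ of the spare being consumed. We have no formula for these values, but we can compare them.

**Proposition 1:** Let $i,j\in S$ with $\lambda_i>\lambda_j$ and $\lambda_iC_i>\lambda_jC_j$, and let $p=\lambda_j/\lambda_i$. Then for all $t>0$,

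$$pV(S-j,t)+(1-p)V(S,t)<V(S-i,t)+C_i-pC_j .$$

**Proof:** Let $X_i$ and $X_j$ be lives of the two categories. Let $B$ equal $0$ with probability $p$ and $1$ otherwise, all three being independent. Laplace transforms give the classical fact that $X_i+BX_j$ has the distribution of $X_j$.

Let $\pi$ be optimal for the stock $S-i$. Suppose that we are given the stock $S-j$ if $B=0$ and the stock $S$ if $B=1$. We follow $\pi$, except at its first request for category $j$. There we install a spare of category $i$. If $B=1$, we follow it with one of category $j$, provided time remains. We report the total life to $\pi$ as the life of the spare it requested.

In both cases we then hold the same stock as $\pi$, so the imitation is feasible. Averaged over $B$, the history seen by $\pi$ has its usual distribution. For each value of $B$ we have described a policy for the corresponding stock. Hence our expected cost is at least $pV(S-j,t)+(1-p)V(S,t)$.

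If the request comes with time $s\le t$ remaining, our expected extra cost is

$$C_i+(1-p)C_j(1-e^{-\lambda_is})-C_j=C_i-pC_j-(1-p)C_je^{-\lambda_is}.$$

If it never comes, the extra cost is $0$. Both amounts are less than the positive number $C_i-pC_j$. Q.E.D.

**Theorem 1:** Assume (E). For every stock $S$ there are numbers $0=t_0\le t_1\le\dots\le t_n=\infty$, depending on $S$, such that category $i$ is optimal whenever $t_{i-1}<t\le t_i$. If the inequalities in (E) are strict, the optimal category is unique except at these points.

**Proof:** Suppose first that the inequalities are strict. If $i<j$ are both optimal at $t$, then (2) and Proposition 1 give

$$Q_i'-Q_j'=\lambda_i\,[\,C_i-pC_j+V(S-i,t)-pV(S-j,t)-(1-p)V(S,t)\,]>0 .$$

So the smallest category optimal at $t$ is the only optimal one just to the left of $t$, and the largest is the only optimal one just to the right. The smallest optimal category is therefore a nondecreasing function of $t$, and ties occur only where it jumps.

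In general, multiply $C_i$ by $1+(n-i)\kappa$ with $\kappa>0$, which makes (E) strict. Let $\kappa\to0$ along a sequence on which each $t_i$ converges in $[0,\infty]$. The $Q_i$ are continuous in the prices and in $t$, so the limits have the stated property. Q.E.D.

**Remark:** Suppose the limited categories have $m_1,m_2,\dots$ spares. There are $\prod(m_i+1)$ possible remaining stocks, each with at most $n-1$ switching points. Between consecutive switching points, (2) is a linear system with constant coefficients. The policy can thus be built by moving outward from $t=0$, as in [5].

## 2. Arbitrary Stocks without Economies of Scale

Let $A_i(S,t)=Q_i(S,t)-V(S,t)\ge0$. For distinct $i,j\in S$, substitute $V(S-i)=Q_j(S-i)-A_j(S-i)$ in $Q_i(S)$, and do the same with $i$ and $j$ interchanged. Since $L_i$ and $L_j$ commute,

$$Q_i(S,t)-Q_j(S,t)=C_ie^{-\lambda_jt}-C_je^{-\lambda_it}-L_iA_j(S-i,t)+L_jA_i(S-j,t). \tag{3}$$

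The first two terms are those of the interchange argument in Theorem 2 of [5].

**Proposition 2:** If $n=2$, then for all prices and every stock there is a $t_1\in[0,\infty]$ such that category 1 is optimal for $t\le t_1$ and category 2 for $t>t_1$.

**Proof:** For the stock $(m,k)$ with $m,k\ge1$, let $D_{m,k}=Q_1-Q_2$, with positive and negative parts $D^+_{m,k}$ and $D^-_{m,k}$. Set $D^-_{0,k}=D^+_{m,0}=0$. By (3),

$$D_{m,k}=C_1e^{-\lambda_2t}-C_2e^{-\lambda_1t}-L_1D^-_{m-1,k}+L_2D^+_{m,k-1}.$$

Induction on $m+k$ gives $D_{m+1,k}\le D_{m,k}$, and a limit extends this to $k=\infty$. So $D^-_{m-1,k}$ vanishes at any zero of $D_{m,k}$; for $m=1$ or $m=\infty$ this is immediate. Differentiating at such a zero,

$$D_{m,k}'=(\lambda_1-\lambda_2)\big(C_2e^{-\lambda_1t}+L_1D^-_{m-1,k}\big)+\lambda_2D^+_{m,k-1}>0 .$$

Hence $D_{m,k}$ changes sign at most once, from negative to positive. Q.E.D.

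One more spare changes the picture.

**Theorem 2:** Let $\lambda_a>\lambda_b$ and $\lambda_aC_a<\lambda_bC_b$. There are an integer $M$ and a price $P$ with the following property. For the stock consisting of $M$ spares of category $a$, unlimited spares of category $b$, and a permanent spare of price $P$, the unique optimal categories at three increasing times are $a$, $b$, $a$.

**Proof:** Put $\rho=\lambda_bC_b$ and $\gamma=\rho/\lambda_a-C_a>0$. First leave out the permanent spare. Write $W_M(t)$ for the least cost, taken as $0$ for $t\le0$, and write $A_a(M,t)$, $A_b(M,t)$ for the corresponding differences.

For each $M$, category $b$ is the only optimal one for all large $t$. Indeed, if this holds for $M-1$, then $L_aA_b(M-1,t)=O(e^{-\lambda_at})$, and (3) makes $Q_a-Q_b$ eventually positive. By (2), $W_M(t)=\rho t+k_M$ for large $t$, with $k_0=C_b$. Consequently

$$A_a(M,t)\to e_M:=k_{M-1}-k_M-\gamma\ge0\qquad(t\to\infty).$$

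By Wald's identity, the expected sum of the mean lives of the installed spares is at least $t$. This gives $W_M(t)\ge\rho t-M\gamma$, so that $\sum_M e_M\le C_b$. We may therefore fix $M\ge1$ with $e_M<E(\gamma-\rho X_a)^+$. Fix also a time $s$ such that $b$ is the only optimal category on $[s,\infty)$.

Now add the permanent spare, with $P=W_M(T)$ for a large $T$, and call the new least cost $V(t)$. Once $P>W_0(s)$, nothing changes on $(0,s]$. Thus $b$ is uniquely optimal at $s$, and $a$ is uniquely optimal near $0$ because $C_a<C_b$.

The permanent spare is not optimal before $T$, since $V\le W_M<P$ there. If $a$ were nowhere uniquely optimal on $(s,T)$, then $b$ would be optimal throughout. By (2), $V$ would have slope $\rho$ there, giving $V(T)=P$. But

$$V(T)\le C_a+E\min\{P,\,W_{M-1}(T-X_a)\}=P+A_a(M,T)-E\big(W_{M-1}(T-X_a)-P\big)^+ .$$

As $T\to\infty$, the last expectation tends to $E(\gamma+e_M-\rho X_a)^+>e_M$. So $V(T)<P$ for large $T$, a contradiction. Q.E.D.

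**Remark:** Adding a permanent spare preserves (E). Hence, when giving up is allowed, an interval policy is optimal for every stock and every charge for giving up if and only if (E) holds.

**Theorem 3:** For every $n$ there are $n$ categories with one spare each, and times $t_1<\dots<t_{2^{n-1}}$, such that the optimal category is unique at each $t_l$ and changes from each $t_l$ to the next.

**Proof:** The case $n=1$ is trivial. Suppose that $S$ has such times $t_1<\dots<t_k$, with optimal categories $j_1,\dots,j_k$. We add one spare and obtain $2k$ such times.

For fixed $t$, the difference $Q_i-Q_j$ is strictly increasing in $C_i$, because $Q_i$ grows at rate $1$ and $Q_j$ at rate at most $1-e^{-\lambda_jt}$. So for almost all prices there is no tie at any rational time. After a small change of prices we may assume that no two categories tie on an interval.

Choose $\delta>0$ so that $t_1>4\delta$ and $j_l$ is uniquely optimal on $[t_l-4\delta,t_l]$ for each $l$. For $l<k$, let $[t_l,\tau_l]$ be the longest interval starting at $t_l$ on which $j_l$ is optimal. Put $s_l=\tau_l+\delta$, so that $t_l<s_l<t_{l+1}$. No category is optimal throughout $[s_l-2\delta,s_l]$. For $j_l$ this follows from the definition of $\tau_l$, and any other category would tie with $j_l$ on $[\tau_l-\delta,\tau_l]$.

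Add a spare $a$ with a large rate $\lambda$ and price $C=e^{-3\delta\lambda}$. For any $R\subseteq S$,

$$L_aV(R,t)\le V(R+a,t)\le C+L_aV(R,t). \tag{4}$$

The right side comes from using $a$ first. The left side holds because, given the life $x$ of $a$, a policy for $R+a$ yields one of no greater cost for $R$ with horizon $t-x$. Thus $0\le A_a\le C$, and (3) gives

$$Ce^{-\lambda_jt}-C_je^{-\lambda t}-L_aA_j(S,t)\ \le\ Q_a(S+a,t)-Q_j(S+a,t)\ \le\ C-L_aA_j(S,t).$$

At $t=s_l$, for every $j\in S$ and large $\lambda$,

$$L_aA_j(S,s_l)\ge\lambda e^{-2\delta\lambda}\int_{s_l-2\delta}^{s_l}A_j(S,v)\,dv>C .$$

So $a$ is uniquely optimal at $s_l$.

At $t=t_l$ with $j=j_l$, both negative terms in the lower bound are $O(e^{-4\delta\lambda})=o(C)$. So $j_l$ is strictly better than $a$. It also remains strictly better than the other categories, since (4) gives $Q_j(S+a,t_l)\to Q_j(S,t_l)$ as $\lambda\to\infty$.

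Finally, $a$ is the cheapest spare and so is uniquely optimal near $0$. We obtain the sequence $a,j_1,a,j_2,\dots,a,j_k$. Q.E.D.

## 3. Difficulty of Finding the Optimal Policy

An instance consists of a stock together with rational prices, rates and horizon, written in binary.

**Theorem 4:** Each of the following problems is #P-hard under polynomial-time Turing reductions.

(a) Given an instance and an integer $k$ in unary, compute $V(S,t)$ to within $2^{-k}$.

(b) Given an instance, name an optimal category.

This is so even when (E) holds strictly, at most two categories are unlimited, and every other category has a single spare. In (b), one of the single spares is permanent.

We reduce from the #P-hard problem of counting knapsack solutions [8]. Given positive integers $w_1,\dots,w_m$ with sum $N$, and an integer $0\le B\le N$, the problem is to find

$$Z=\#\{x\in\{0,1\}^m:\ w\cdot x\le B\}.$$

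This source problem, and the recovery of a count from differences of values, are also used in [10] for scheduling with two-point distributions. The passage from values to decisions by offering a sure alternative is also used in [13].

Our stock will contain $m$ pairs of nearly equal spares. On a rare event the optimal policy consumes one spare from each pair, all $2^m$ choices being nearly equally likely. The remaining spares then shift a switching point by an amount nearly proportional to $w\cdot x$.

### An assignment problem

We first pass to a sequential assignment problem of the kind studied in [4] and [1]. Jobs occur at the points of a Poisson process of intensity $1/(1-u)$ on $(0,1)$ and are met in decreasing order. We hold a stock of *lines* $g_j(u)=\sigma_j-\beta_ju$. A job at $u$ is given one line, which is used up and earns $g_j(u)$. The zero line is always in unlimited supply, and using it is called *passing*.

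Let $U(S,u)$ be the greatest expected reward from the jobs below $u$. For a job at $u$ put

$$H_j(S,u)=g_j(u)+U(S-j,u),\qquad \hat U(S,u)=\max_{j\in S}H_j(S,u).$$

Then

$$(1-u)\,U'(S,u)=\hat U(S,u)-U(S,u)\ge0. \tag{5}$$

**Proposition 3:** Suppose $|\sigma_j|,|\beta_j|\le1$ and $0<\epsilon\le1/2$. Associate with line $j$ the category $C_j=1-\epsilon\sigma_j$, $\lambda_j=1+\epsilon\beta_j$. Then for $0<s\le1$, with an absolute implied constant,

$$V(S,s)=1+s-\epsilon\,\hat U(S,1-e^{-s})+O(\epsilon^2).$$

**Proof:** With $f(s)=1+s$, integration gives

$$C_j+L_jf(s)-f(s)=C_j-1+(1-1/\lambda_j)(1-e^{-\lambda_js})=-\epsilon\,g_j(1-e^{-s})+O(\epsilon^2).$$

In the variable $s$, where $u=1-e^{-s}$, jobs arrive at rate $1$. So $\hat U(S)=\max_j\{g_j+L\hat U(S-j)\}$, where $L$ is the operator for rate $1$. Also $\hat U=O(1)$ and $(L_j-L)\hat U=O(\epsilon)$.

Let $e$ be the supremum of $|V-f+\epsilon\hat U|$ over all remaining stocks and all $s\le1$. Comparing the two optimality equations gives $e\le O(\epsilon^2)+(1-\exp(-3/2))\,e$. Q.E.D.

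### The lines

From here on, the constants implied by $O(\cdot)$ are at most $2^{c_0m^2}$ for an absolute $c_0$. They do not depend on the stock, on $u$, or on $h$. Take $h=2^{-cm^2}/N$ with $c$ a sufficiently large absolute integer, and define

$$\nu_k=\frac{k\,h^{k+1}}{(k+1)!},\qquad q_r=\frac{\nu_{r+1}}2,\qquad \Pi=\prod_{r=1}^m\frac{q_r}2,$$

$$\omega=h^{(m+3)^2},\qquad \delta=\omega^{m+2},\qquad \gamma_r=\frac{\delta w_r}{\nu_r}.$$

These choices give

$$\omega\le h\Pi,\qquad \omega\le h\nu_k\ \ (k\le2m+1),\qquad \delta\le\gamma_r\le\omega^{m+1}.$$

Besides the zero line there is one copy of each of the following.

* Type $0$ is the line $y(u)=\zeta_0-u$, where $\zeta_0$ is a rational within $\omega$ of $-\log(1-h)$.
* Type $r$, for $1\le r\le m$, consists of the two lines
$$a_r(u)=\omega^r(\zeta_r-u),\qquad b_r(u)=a_r(u)+\gamma_r(\xi_r-u),$$
where $\zeta_r=h+q_r$ and $\xi_r=h+\nu_{r+1}+q_r/2$.

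The horizon is $t=h+2h^2$. Put $u_0=1-e^{-t}=h+\tfrac32h^2+O(h^3)$. Then $u_0>\zeta_0>\zeta_1>\dots>\zeta_m>h$, and every nonzero line is negative at $u_0$. Any two lines, the zero line included, cross in $(0,2h)$, and their slopes differ by at least $\delta$.

The *rank* of a type $r$ present in $S$ is the number of lines of types $0,\dots,r$ in $S$. Let $\Delta_j(S,u)=U(S,u)-U(S-j,u)\ge0$. The *gain* from using line $j$ instead of passing is $g_j(u)-\Delta_j(S,u)$.

**Proposition 4:** Let $j\in S$ be of type $r$, let this type have rank $k$, and let $u\le u_0$.

(i) If $u\le\zeta_r-2\nu_k$, every optimal action at $(S,u)$ is a line of type at most $r$.

(ii) If $u\ge h-2h^2$, then $\Delta_j(S,u)=\omega^r\nu_k(1+O(h))$.

(iii) If $u\ge h-2h^2$, $k\le r+1$, and $S$ contains $b_r$ but not $a_r$, then replacing $b_r$ by $a_r$ lowers $U(S,u)$ by $\gamma_r\nu_k(1+O(h))$.

**Proof:** Let $T_1>T_2>\cdots$ be the jobs below $u$. The density of $T_k$ at $v$ is $(1+O(h))(u-v)^{k-1}/(k-1)!$. Note also that $\nu_k=\int_0^h v^k\,dv/(k-1)!$.

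Let $T$ be the job to which an optimal policy gives the last line of type $r$. Put $\mu=E[\zeta_r-T]$, where a term is counted as $0$ if the job does not exist. We prove (i) by induction on $r$, together with

$$\mu\le\nu_k(1+O(h)). \tag{6}$$

Let $l$ be the number of lines of smaller type still unused at $T$. If $l=0$, then $T$ is $T_k$ or a later job. This case contributes at most

$$E[u_0-T_k]+u_0\Pr(T_{k+1}\text{ exists})\le\nu_k(1+O(h)).$$

If $l\ge1$, apply (i) to the largest of the smaller types still present, whose rank is $l$. It gives $T>\zeta_r-2\nu_l$. A positive contribution therefore needs one job in $(\zeta_r-2\nu_l,\zeta_r)$ and $k-l-1$ earlier jobs in an interval of length $O(h^2)$. So this case contributes

$$O\big(\nu_l^2\,h^{2(k-l-1)}\big)=O(h^{2k})=O(h\nu_k),$$

because here $k\ge2$. This proves (6).

With the stock $S-j$ we can imitate the policy for $S$. We use the other line of type $r$, if there is one, at the first request for that type, and we pass at $T$. Hence

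$$\Delta_j(S,u)\le\omega^r\mu+O(\omega^{r+1}). \tag{7}$$

If $u\le\zeta_r-2\nu_k$, then (6) and (7) show that the gain from $j$ is at least $\omega^r\nu_k/2$. The gain from a line of larger type is at most its reward, which is below $\omega^{r+1}$. This proves (i) and completes the induction. Only (i) is carried from one type to the next, so the implied constants do not accumulate.

Now let $u\ge h-2h^2$. With the stock $S$, follow the optimal policy for $S-j$, but give $T_k$ to $j$ on the event $T_1<h-2h^2$. On this event, (i) shows that $T_1,\dots,T_{k-1}$ have taken all the other lines of type at most $r$. So the reward forgone at $T_k$ is at most $\omega^{r+1}$, and

$$\Delta_j(S,u)\ge\omega^rE[h-T_k;\ T_1<h-2h^2]-\omega^{r+1}\ge\omega^r\nu_k(1-O(h)).$$

With (6) and (7) this proves (ii). It also shows that $\mu=\nu_k(1+O(h))$.

For (iii), apply the optimal policy of each of the two stocks to the other. The difference in value lies between the two corresponding values of $\gamma_rE[\xi_r-T]$. In both cases

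$$E[\xi_r-T]=\mu+(\xi_r-\zeta_r)\Pr(T\text{ exists})=\mu+O(h^{r+3}),$$

and $h^{r+3}=O(h\nu_k)$ since $k\le r+1$. Q.E.D.

For $x\in\{0,1\}^m$, let $S_x$ contain $a_r$ when $x_r=0$ and $b_r$ when $x_r=1$, and no other nonzero line. Put

$$\theta_x=\zeta_0+U(S_x,u_0)-U(S_x+y,u_0).$$

Fix an optimal policy that starts at $u_0$ with the full stock. Let $I(u)$ be the probability that it would pass a job arriving at $u$.

**Proposition 5:** For $\theta_0+\delta(B+\tfrac14)\le u\le\theta_0+\delta(B+\tfrac34)$,

$$I(u)=\Pi\,\big(Z+O(2^mh)\big).$$

**Proof:** *The line $y$.* Suppose $y$ is the only nonzero line, and write $u=1-e^{-s}$. Using $y$ on the next job is worth $(\zeta_0-1)(1-e^{-s})+se^{-s}$, which falls short of $y(u)$ by $(\zeta_0-s)e^{-s}$. So the gain from $y$ vanishes at $s=\zeta_0$, that is, at $u=h+O(\omega)$. By (5), the gain decreases in $u$ at rate at least $1$.

All the other lines together are worth $O(\omega)$. Hence in every stock containing $y$, it is used for $u<h-O(\omega)$ and is not used for $u>h+O(\omega)$.

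*The pairs.* Let $u\ge h-O(\omega)$. Consider a stock with $y$, one line of each type $1,\dots,r-1$, and both lines of each type $r,\dots,m$.

A type $i$ with $1\le i<r$ has rank $i+1$, and $\zeta_i-u\le\nu_{i+1}/2+O(\omega)$. By Proposition 4(ii) its gain is negative.

If $r\le m$, type $r$ has rank $r+2$. By Proposition 4(i), either $y$ or a line of type $r$ is used whenever $u\le h+q_r(1-O(h))$. Larger types have positive reward only within this range, so they are not used. For $u>h+q_r(1+O(h))$ the job is passed. By Proposition 4(iii),

$$H_{b_r}-H_{a_r}=\gamma_r\big(\xi_r-u-\nu_{r+1}(1+O(h))\big)=\gamma_r\big(h+q_r/2-u+O(hq_r)\big).$$

Thus, apart from end pieces of length $O(hq_r)$, a job in $(h+q_r/2,\,h+q_r)$ takes $a_r$, and a job in $(h,\,h+q_r/2)$ takes $b_r$.

It follows that the stock keeps the form just considered until $y$ is used. Moreover, for $u=h+O(\omega)$,

$$\Pr(\text{the stock at }u\text{ is }S_x+y)=\Pi\,(1+O(h)). \tag{8}$$

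For the upper bound, $m$ distinct jobs must lie in the $m$ half-intervals determined by $x$, slightly enlarged. For the lower bound, trim $O(hq_r)$ from the $r$th half-interval. Since $q_{r+1}=O(hq_r)$, this can be done so that they become disjoint. It then suffices to have one job in each and no other job above $u$.

At such a $u$, the line $y$ has already been used with probability $O(\omega)$. If it has not, and some pair is still complete, the job is not passed. Apart from probability $O(\omega)$, then, only the stocks $S_x+y$ contribute to $I(u)$.

*The switching point.* Again let $u\ge h-O(\omega)$. In $S_x$, type $r$ has rank $r$, so every gain is negative by Proposition 4(ii). Therefore $U(S_x,u)=U(S_x,u_0)$.

In $S_x+y$ the choice is between $y$ and passing. The gain from $y$ is

$$\zeta_0-u+U(S_x,u_0)-U(S_x+y,u).$$

This is strictly decreasing and vanishes at a point $h+O(\omega)$. Above that point all jobs are passed, so $U(S_x+y,u)=U(S_x+y,u_0)$ there. The point is therefore $\theta_x$.

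By Proposition 4(iii), changing $x_r$ from $0$ to $1$ raises $\theta_x$ by

$$\gamma_r\nu_r(1+O(h))-\gamma_r\nu_{r+1}(1+O(h))=\delta w_r(1+O(h)).$$

Hence $|\theta_x-\theta_0-\delta\,w\cdot x|<\delta/8$. For $u$ in the stated range we have $u=h+O(\omega)$, and the stock $S_x+y$ passes the job exactly when $w\cdot x\le B$. The result follows from (8) and $\omega\le h\Pi$. Q.E.D.

It remains to read $I(u)$ from optimal values. Put $\eta=\delta^4$. For $K=h+O(\omega)$, add an unlimited supply of the line $\eta(u-K)$. In effect, passing now earns $\eta(u-K)^+$. Let $F(K)$ be the resulting value of $U$ at $u_0$ for the full stock, and let $U_0$ be the value without the new line.

**Proposition 6:** We have $F(K)=U_0+\eta G(K)+O(\eta^2/\delta)$, where

$$G(K)=\int_0^{u_0}(u-K)^+I(u)\,\frac{du}{1-u}.$$

**Proof:** Let $i,j\in S$ be two of the original lines, possibly including the zero line. Since they cross in $(0,2h)$, they differ by at most $2h|\beta_i-\beta_j|$ on $[0,u_0]$. The stocks $S-i$ and $S-j$ differ by the replacement of one of these lines by the other. So their values of $U$, and also of $\hat U$, differ by at most the same amount.

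By (5), $|U'(S-i,u)-U'(S-j,u)|\le|\beta_i-\beta_j|/2$. Hence $H_i-H_j$ is monotone, with slope at least $\delta/2$ in absolute value.

The reward for passing changes each $H_j$ by at most $\eta$. For each stock, it can therefore change the optimal action only on a set of $u$ of measure $O(\eta/\delta)$. The original policy visits at most $2m+2$ stocks. So, run on the same jobs, the old and new optimal policies disagree with probability $O(\eta/\delta)$. After a first disagreement, the expected number of further jobs is less than $1$.

The difference $F(K)-U_0$ is at least the expected income from passing under the old policy, which is $\eta G(K)$. It is at most the same income under the new policy, which is $\eta G(K)+O(\eta^2/\delta)$. Q.E.D.

**Proof of Theorem 4:** Apply Proposition 3 with $\epsilon=\eta^2$. All the numbers involved have length polynomial in $m$ and $\log N$.

Any two lines with $\beta_i>\beta_j$, including the added line, cross at some $\chi\in(0,2h)$, and $\beta_i-\beta_j\ge\eta$. Hence

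$$\lambda_iC_i-\lambda_jC_j=\epsilon(\beta_i-\beta_j)(1-\chi)-\epsilon^2(\sigma_i\beta_i-\sigma_j\beta_j)>0 .$$

So (E) holds strictly. Only the zero line and the added line are unlimited.

(a) Knowing $V(S,t)$ to within $O(\epsilon^2)$ gives $\hat U(S,u_0)$ to within $O(\epsilon)$. Without the added line, $\hat U=U$ at $u_0$. Two calls to the oracle therefore give $\theta_0$ to within $O(\epsilon)$.

Put $d=\delta/8$, and choose a rational $K$ within $d$ of $\theta_0+\delta(B+\tfrac12)$. With the added line, $\hat U=F(K)+\eta(u_0-K)$ at $u_0$, and the last term is linear in $K$. So three more calls give $F(K+d)-2F(K)+F(K-d)$ to within $O(\epsilon)$. By Propositions 6 and 5, this second difference equals

$$\eta\int_{K-d}^{K+d}(d-|u-K|)\,I(u)\,\frac{du}{1-u}+O(\eta^2/\delta)=\eta d^2\,\Pi\,\big(Z+O(2^mh)\big).$$

Dividing by $\eta d^2\Pi$ and rounding yields $Z$.

(b) It suffices to find $V(S,t)$ to within $O(\epsilon^2)$ in the instances just used. By Proposition 3 and the unlimited supply with $C=\lambda=1$, there is an absolute integer $c_1$ such that

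$$1+s-c_1\epsilon\le V(S',s)\le1+s$$

for every remaining stock $S'$ and every $s\le t$.

Add a permanent spare with price $P\in[1+t-c_1\epsilon,\ 1+t]$. This keeps (E) strict. It leaves $V(S',s)$ unchanged for $s\le t-c_1\epsilon$, and lowers it by at most $c_1\epsilon$ for larger $s\le t$. So each of the old $Q_j(S,t)$ falls by $O(\epsilon^2)$.

If the oracle names the permanent spare, then $P\le V(S,t)$. Otherwise $P\ge V(S,t)-O(\epsilon^2)$. Bisection on $P$ now gives the required estimate. Q.E.D.

**Remark:** The reduction uses data and answers with polynomially many digits, and a number of categories that grows with $m$. It concerns exact decisions and high precision. It does not rule out efficient approximation.

## 4. Discounted Case

Let costs be discounted at rate $\alpha>0$. Equivalently, let the system be subject to termination at an independent exponential time with rate $\alpha$. The kernel of $L_i$ becomes $\lambda_ie^{-(\lambda_i+\alpha)x}$.

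**Theorem 5:** The conclusions of Theorem 1 hold for discounted costs if (E) is replaced by

$$(\lambda_1+\alpha)C_1\ge\dots\ge(\lambda_n+\alpha)C_n .$$

**Proof:** As before, it suffices to treat strict inequalities. For $i<j$ put

$$b=(\lambda_i+\alpha)C_i-(\lambda_j+\alpha)C_j>0,\qquad p=\lambda_j/\lambda_i .$$

Use the imitation of Proposition 1. Its expected extra cost, discounted to the moment of the request, is

$$C_i-C_j+(1-p)C_j\frac{\lambda_i}{\lambda_i+\alpha}\big(1-e^{-(\lambda_i+\alpha)s}\big)<\frac{b}{\lambda_i+\alpha}.$$

Hence $pV(S-j,t)+(1-p)V(S,t)-V(S-i,t)<b/(\lambda_i+\alpha)$.

Equation (2) becomes $Q_i'=\lambda_iV(S-i,t)-(\lambda_i+\alpha)(Q_i-C_i)$. So when $i$ and $j$ are both optimal,

$$Q_i'-Q_j'=b-\lambda_i\,[\,pV(S-j,t)+(1-p)V(S,t)-V(S-i,t)\,]>0 .$$

The rest of the proof of Theorem 1 applies unchanged. Q.E.D.
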